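# A Short Proof of Minimax-Rate Adaptation in Nonparametric Regression with Unknown Dependence of Errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang and Yang (2019) showed that, under a known random design and Gaussian errors, one regression estimator can adapt simultaneously to a countable list of function classes and a list of families of error covariances. We give a short, self-contained proof of their theorem. The centered regression function is estimated by penalized least squares, and its mean by the average response. After conditioning on the errors, the analysis requires only one elementary exponential bound for independent variables. No covariance matrix is discretized, inverted or estimated. The resulting risk bound omits two terms of the original, and it holds for arbitrarily dependent errors with a bounded exponential moment.

**Keywords** nonparametric regression, adaptive estimation, dependent errors, complexity regularization

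**MSC(2020)** 62G08, 62C20

## 1 Introduction

The effect of dependent errors on nonparametric regression is governed by the design. For equally spaced design points, long memory slows the rate of convergence (Hall and Hart [6]). For i.i.d. design points that are independent of the errors, Efromovich [5] observed that it affects only the estimation of the mean of the regression function. Yang [11] identified the minimax rate for general classes in this setting as the slower of two rates: the rate under independent errors, and that of the average error.

Adaptive procedures for particular smoothness classes include the series estimator of [5] and the wavelet estimators of Kulik and Raimondo [9]. More recently, Caron Parte, Dedecker and Michel [4] studied piecewise polynomials under very general designs, with penalties that reflect the error covariance.

For general classes, described only by their metric entropy, adaptation was established by Yang and Yang [10]. Theirs is the only proof of this result known to us. It covers each covariance family in spectral norm and mixes the resulting Gaussian likelihoods. It bounds the Kullback–Leibler divergence to the mixture through trace and determinant inequalities, and factors the mixture into predictive densities. These are projected back onto the model in Hellinger distance, which yields $n$ regression estimators that are then recentered and averaged.

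We replace this construction by a single minimization, using several ingredients that are not new.

- The separate treatment of the mean comes from [5, 11] and is also the last step in [10].
- Han and Wellner [7] used the randomness of the design to handle centered classes under arbitrarily dependent errors, and their work is the closest to ours in spirit. Their Theorem 3 concerns least squares over one class with a uniform or bracketing entropy exponent below 2, and it gives rates in probability when the errors are dependent. It therefore does not contain the theorem of [10].
- Penalizing a countable list by code lengths, and summing exponential bounds over the list, is the method of Barron [1] and Barron and Cover [2].
- The least squares contrast for a known design is standard (see, e.g., [3]).

What we add is an observable random multiplier for the penalty, which makes Barron's argument valid conditionally on every realization of the errors.

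### 1.1 Notations and setup

We observe
$$Y_k=u(X_k)+\varepsilon_k,\qquad 1\le k\le n .$$
As in [10], the $X_k$ are i.i.d. with a known distribution $P$ on a measurable space. The errors have mean zero, and the sequence $(\varepsilon_k)$ is independent of the sequence $(X_k)$. The covariance matrix of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ is $\Omega_n$, a section of an infinite matrix $\Omega$. The vector of ones is $\mathbf 1$.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L_2(P)$, and write
$$Pf=\int f\,dP,\qquad f^\circ=f-Pf .$$
The function $u$ lies in an unknown member of a given list of classes $\{\mathcal U_i:i\ge1\}$. As in [10], all functions in these classes are bounded in absolute value by a constant $L$. We write $a_n\preceq b_n$ for $a_n=O(b_n)$, and $a_n\asymp b_n$ when this holds in both directions.

### 1.2 Example

For a bounded function $f$, expanding the square gives
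$$E\Big(\sum_{k=1}^n\varepsilon_kf(X_k)\Big)^2=\operatorname{tr}(\Omega_n)\,\|f^\circ\|^2+(\mathbf 1'\Omega_n\mathbf 1)\,(Pf)^2 .$$
Thus the correlations disappear when $f$ is centered. To choose among many functions, we need an exponential version of this fact.

Given $\varepsilon$, the summands are independent, but two difficulties remain. First, the conditional variance need not stabilize. If $\varepsilon_k=(-1)^k\zeta$ for a single standard normal variable $\zeta$, then $n^{-1}\sum_k\varepsilon_k^2=\zeta^2$ for every $n$. Second, Bernstein's inequality for bounded variables involves $\max_k|\varepsilon_k|$, which can cost a factor $\sqrt{\log n}$.

We resolve both by measuring the noise through $n^{-1}\sum_k e^{|\varepsilon_k|}$. Since $|Y_k-\varepsilon_k|\le L$, this quantity is always observable up to a fixed factor.

### 1.3 Question of interest

Let $R(\mathcal U;\Omega;n)=\inf_{\widehat u}\sup_{u\in\mathcal U}E\|\widehat u-u\|^2$ be the minimax risk under Gaussian errors when $\mathcal U$ and $\Omega$ are known. The problem in [10] is to attain its order without knowing either one. We ask whether the estimator needs to model $\Omega$ at all, and we show that it does not.

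Section 2 gives the conditions and recalls the theorem of [10]. Section 3 presents the estimator and the main result, and Section 4 treats uncountable lists. Examples and discussion follow in Sections 5 and 6. The proofs are in Section 7.

## 2 Some preliminaries

### 2.1 Metric entropy

A $\delta$-packing set is a set whose distinct elements are more than $\delta$ apart in $L_2(P)$. Let $M_2(\delta;\mathcal U)$ be the logarithm of the largest size of such a subset of $\mathcal U$. A largest packing set cannot be enlarged, so every element of $\mathcal U$ is within distance $\delta$ of it.

Following [10], we assume for each class that $M_2(\delta;\mathcal U_i)$ is finite and tends to infinity as $\delta\to0$. A non-increasing function $M(\delta;\mathcal U_i)$ of the same order is available, and the radius $\delta_{n,i}$ (written $\epsilon_{n,i}$ in [10]) is chosen to satisfy
$$M(\delta_{n,i};\mathcal U_i)=n\delta_{n,i}^2. \tag{2.1}$$
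See Yang and Barron [13] for the role of this equation in minimax theory.

A class is *rich* if $\liminf_{\delta\to0}M(\tau\delta;\mathcal U)/M(\delta;\mathcal U)>1$ for some $\tau\in(0,1)$. Our main result does not use richness.

### 2.2 The theorem of Yang and Yang

In [10] the errors are Gaussian, and $\Omega$ belongs to one of countably many given families $\Xi_j$. All variances are at most a known $\overline\sigma^2$. Within each family, the eigenvalues of $\Omega_n/\operatorname{Var}(\varepsilon_1)$ are bounded away from zero uniformly in $n$.

Let $\varsigma_{n,j}$ be the radius $\varsigma$ at which the spectral-norm covering entropy of the $n\times n$ sections of $\Xi_j$ equals $n\varsigma$. Theorem 1 of [10] states that one estimator satisfies
$$\sup_{u\in\mathcal U_i}E\|\widehat u_n-u\|^2\preceq\frac{\log n}{n}+\varsigma_{n,j}+\max\Big(\frac{\mathbf 1'\Omega_n\mathbf 1}{n^2},\ \delta_{n,i}^2\Big) \tag{2.2}$$
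for all $i$, all $j$ and all $\Omega\in\Xi_j$.

### 2.3 A condition on the errors

We need only a condition on the marginal distributions.

**Assumption 1.** For a known $B\ge L$ and some $K<\infty$, which may be unknown, $E\exp(|\varepsilon_k|/B)\le K$ for all $k$.

A centered Gaussian variable with variance at most $\overline\sigma^2$ satisfies
$$Ee^{|\varepsilon_k|/B}\le Ee^{\varepsilon_k/B}+Ee^{-\varepsilon_k/B}\le2e^{\overline\sigma^2/(2B^2)} .$$
Hence the conditions of Section 2.2 imply Assumption 1 with $B=\max(L,\overline\sigma)$ and $K=2\sqrt e$. If $\overline\sigma$ is unknown, one can take $B=L$ at the price of a larger $K$.

## 3 Adaptation with respect to a countable list of function classes and arbitrary dependence

Fix weights $\pi_i>0$ with $\sum_i\pi_i\le1$, for instance $\pi_i=2^{-i}$. Let $G_i$ be a largest $\delta_{n,i}$-packing set in $\mathcal U_i$.

For each $i$ and each $v\in G_i$, enter the centered function $f=v^\circ$ in a list $\mathcal F$, and give this entry the length $\ell(f)=\log(|G_i|/\pi_i)$. Repeated functions count as separate entries. Then
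$$\ell(f)\ge0,\qquad\sum_{f\in\mathcal F}e^{-\ell(f)}\le1. \tag{3.1}$$

Define the penalty multiplier
$$T=\frac{16B^2}{n}\sum_{k=1}^n\exp\Big(2+\frac{|Y_k|}{B}\Big)$$
and the estimator
$$\widehat f=\operatorname*{arg\,min}_{f\in\mathcal F}\Big\{n\|f\|^2-2\sum_{k=1}^nY_kf(X_k)+T\ell(f)\Big\},\qquad \widehat u_n=\widehat f+\overline Y, \tag{3.2}$$
where $\overline Y=n^{-1}\sum_kY_k$.

The minimum is attained. Indeed, for given data the first two terms are bounded over $\mathcal F$, and by (3.1) only finitely many lengths lie below any given level. We break ties by a fixed enumeration of $\mathcal F$, so $\widehat f$ is measurable.

**THEOREM 1.** *Under Assumption 1, for all $n\ge1$ and $i\ge1$,*
$$\sup_{u\in\mathcal U_i}E\|\widehat u_n-u\|^2\le2\delta_{n,i}^2+32e^3KB^2\,\frac{M_2(\delta_{n,i};\mathcal U_i)+\log(1/\pi_i)}{n}+\frac{L^2}{n}+\frac{\mathbf 1'\Omega_n\mathbf 1}{n^2}. \tag{3.3}$$
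*Consequently, for every $i$,*
$$\sup_{u\in\mathcal U_i}E\|\widehat u_n-u\|^2\preceq\max\Big(\frac{\mathbf 1'\Omega_n\mathbf 1}{n^2},\ \delta_{n,i}^2\Big), \tag{3.4}$$
*with a constant that depends on the law of the errors only through $B$ and $K$.*

**REMARK.** By Section 2.3, this contains Theorem 1 of [10] in full. The terms $(\log n)/n$ and $\varsigma_{n,j}$ in (2.2) are absent. Normality, the eigenvalue condition and the list of covariance families are not required.

**REMARK.** By (3.4), $\widehat u_n$ attains the minimax rate for every pair $(\mathcal U_i,\Omega)$ such that
$$\max\big(\mathbf 1'\Omega_n\mathbf 1/n^2,\ \delta_{n,i}^2\big)\preceq R(\mathcal U_i;\Omega;n).$$
Corollary 1 and Theorem 2 of [10] take this lower bound from [11], and we do not reprove it. The upper bounds in both results follow from (3.4), without their entropy or Lipschitz conditions on the covariance families.

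## 4 Adaptation over an uncountable collection of function classes

The explicit dependence of (3.3) on $\pi_i$ allows us to use the dyadic discretization of [10, 12]. Let $\{\mathcal U_\xi:\xi\in\Upsilon\}$, with $\Upsilon\subset\mathbb R^m$, be rich classes bounded by $L$. Take $M(\cdot\,;\mathcal U_\xi)\ge M_2(\cdot\,;\mathcal U_\xi)$, and define $\delta_{n,\xi}$ by (2.1).

**Assumption 2.** For each $\xi\in\Upsilon$ there are points $\xi_n\in\Upsilon\cap2^{-j_n}\mathbb Z^m$ such that $\mathcal U_\xi\subset\mathcal U_{\xi_n}$ and $\delta_{n,\xi_n}\preceq\delta_{n,\xi}$. Here the $j_n$ are positive integers with $j_n\preceq\log n$, and $|\xi_n|$ grows at most polynomially in $n$.

This is Assumption 4 of [10] with the growth condition on $\xi_n$ made explicit. That condition is used tacitly there, when the code length of $\xi_n$ is bounded by a multiple of $\log n$.

**THEOREM 2.** *Under Assumptions 1 and 2, there is an estimator of the form (3.2) such that, for every $\xi\in\Upsilon$,*
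$$\sup_{u\in\mathcal U_\xi}E\|\widehat u_n-u\|^2\preceq\max\Big(\frac{\mathbf 1'\Omega_n\mathbf 1}{n^2},\ \delta_{n,\xi}^2\Big).$$

## 5 An example application

Let $P$ have a density on $[0,1]^d$ that is bounded above and away from zero. Consider a countable list of Hölder balls, all bounded by $L$. A ball of smoothness $\alpha$ has entropy of order $\delta^{-d/\alpha}$ (Kolmogorov and Tihomirov [8]), so (2.1) gives $\delta_n^2\asymp r_n:=n^{-2\alpha/(2\alpha+d)}$. Theorem 1 gives the following bounds for one estimator under four kinds of Gaussian errors.

1. *Short-range dependence.* For stationary errors with absolutely summable covariances, $\mathbf 1'\Omega_n\mathbf 1\preceq n$, and the risk is $O(r_n)$.

2. *Long-range dependence.* If $|\operatorname{Cov}(\varepsilon_k,\varepsilon_l)|\le c(1+|k-l|)^{-\gamma}$ with $0<\gamma<1$, then $\mathbf 1'\Omega_n\mathbf 1\preceq n^{2-\gamma}$, and the risk is $O(\max(r_n,n^{-\gamma}))$.

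3. *A large covariance family.* For independent errors with arbitrary variances in $[1,2]$, the risk is $O(r_n)$. This family has $2^n$ sections at mutual spectral distance 1, so its covering entropy at any radius $\varsigma<1/2$ is at least $n\log2>n\varsigma$. Hence $\varsigma_{n,j}\ge1/2$, and the bound (2.2) for this family does not tend to zero.

4. *A singular covariance.* For $\varepsilon_k=(-1)^k\zeta$ as in Section 1.2, $\mathbf 1'\Omega_n\mathbf 1\le1$, and the risk is $O(r_n)$. Here $\Omega_n$ has rank one, which the conditions of [10] exclude.

## 6 Conclusion and discussion

Under a known i.i.d. design that is independent of the errors, adaptation requires no model for the dependence. The correlations enter the risk bound only through the variance of $\overline Y$.

The knowledge of $P$, also assumed in [10], is used to build the packing sets, to center their elements and to evaluate $\|f\|$. We have not optimized the constants. Like the estimator of [10], ours is built from very large nets and is not intended as a practical algorithm.

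## 7 Proofs of the results

### 7.1 Proof of Theorem 1

Dividing the responses, functions and radii by $B$, we may assume in proving (3.3) that $B=1$, so that $L\le1$. Fix $u\in\mathcal U_i$. For $f\in\mathcal F$ put $d_f=f-u^\circ$. Then $Pd_f=0$ and $|d_f|\le4$.

#### 7.1.1 Conditioning on the errors

Let $E_\varepsilon$ denote expectation given $\varepsilon$. Under this conditioning the $X_k$ are still i.i.d. with law $P$, and
$$b_k=1+|\varepsilon_k|,\qquad S=\frac{16}{n}\sum_{k=1}^ne^{b_k}$$
are constants. Since $|Y_k|\le b_k\le2+|Y_k|\le3+|\varepsilon_k|$, we have
$$16\le S\le T,\qquad ET\le16e^3K. \tag{7.1}$$

Fix $f\in\mathcal F$. Given $\varepsilon$, the variables $Z_k=2Y_kd_f(X_k)$ are independent. Because $Pd_f=0$, their means do not involve the errors:
$$E_\varepsilon Z_k=2\langle u,d_f\rangle+2\varepsilon_kPd_f=2\langle u^\circ,d_f\rangle .$$
Therefore
$$\Delta(f)=2\sum_{k=1}^nY_kd_f(X_k)-2n\langle u^\circ,d_f\rangle=\sum_{k=1}^n(Z_k-E_\varepsilon Z_k)$$
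has conditional mean zero.

#### 7.1.2 An exponential bound

If $V$ is a random variable with $|V|\le a$, then $\log x\le x-1$ and Taylor's formula give
$$\log Ee^{V-EV}\le E(e^V-1-V)\le\tfrac12e^a\,EV^2 .$$
Apply this conditionally to $V=Z_k/S$, for which $|V|\le8b_k/S\le b_k/2$ and $E_\varepsilon V^2\le4b_k^2\|d_f\|^2/S^2$. Summing over $k$, we obtain
$$\log E_\varepsilon e^{\Delta(f)/S}\le\frac{2\|d_f\|^2}{S^2}\sum_{k=1}^nb_k^2e^{b_k/2}\le\frac{8\|d_f\|^2}{S^2}\sum_{k=1}^ne^{b_k}=\frac{n\|d_f\|^2}{2S}.$$
The second inequality uses $b^2\le4e^{b/2}$ for $b\ge0$, which follows from $2x\le e^x$ at $x=b/4$.

Put $W(f)=\Delta(f)-\frac n2\|d_f\|^2-S\ell(f)$. The last display and (3.1) yield
$$E_\varepsilon\sum_{f\in\mathcal F}e^{W(f)/S}\le\sum_{f\in\mathcal F}e^{-\ell(f)}\le1. \tag{7.2}$$

#### 7.1.3 Estimating the centered function

Choose $v\in G_i$ with $\|v-u\|\le\delta_{n,i}$, and let $g=v^\circ$ be its entry in $\mathcal F$. Centering does not increase the norm, so $\|d_g\|\le\delta_{n,i}$.

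Substituting $f=u^\circ+d_f$ shows that the criterion in (3.2) equals $n\|d_f\|^2-\Delta(f)+T\ell(f)$ plus a term that does not depend on $f$. Comparing $\widehat f$ with $g$, and using $S\le T$ and $\ell\ge0$, we get
$$n\|d_{\widehat f}\|^2-\Delta(\widehat f)+S\ell(\widehat f)\le n\delta_{n,i}^2-\Delta(g)+T\ell(g).$$
The left side equals $\frac n2\|d_{\widehat f}\|^2-W(\widehat f)$. Applying $x\le e^x-1$ to $x=W(\widehat f)/S$ gives
$$\frac n2\|d_{\widehat f}\|^2\le n\delta_{n,i}^2+T\ell(g)-\Delta(g)+S\Big(\sum_{f\in\mathcal F}e^{W(f)/S}-1\Big).$$
Given $\varepsilon$, the term $\Delta(g)$ has mean zero, and by (7.2) the last term has nonpositive mean. Taking $E_\varepsilon$, then averaging over $\varepsilon$ and using (7.1), we conclude that
$$E\|\widehat f-u^\circ\|^2\le2\delta_{n,i}^2+\frac{32e^3K\,\ell(g)}{n}, \tag{7.3}$$
where $\ell(g)=M_2(\delta_{n,i};\mathcal U_i)+\log(1/\pi_i)$.

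#### 7.1.4 Adding the mean

Centered functions are orthogonal to constants, so
$$\|\widehat u_n-u\|^2=\|\widehat f-u^\circ\|^2+(\overline Y-Pu)^2 .$$
The errors have mean zero and are independent of the design. Hence
$$E(\overline Y-Pu)^2=\frac{\|u^\circ\|^2}{n}+\frac{\mathbf 1'\Omega_n\mathbf 1}{n^2}\le\frac{L^2}{n}+\frac{\mathbf 1'\Omega_n\mathbf 1}{n^2}.$$
Adding this to (7.3) proves (3.3).

To obtain (3.4), fix $i$. If $\delta_{n,i}\ge\delta>0$, then (2.1) gives $n\delta^2\le M(\delta;\mathcal U_i)$, which fails for large $n$. Thus $\delta_{n,i}\to0$, and so
$$n\delta_{n,i}^2=M(\delta_{n,i};\mathcal U_i)\asymp M_2(\delta_{n,i};\mathcal U_i)\to\infty .$$
The first three terms on the right of (3.3) are therefore $O(\delta_{n,i}^2)$. ∎

### 7.2 Proof of Theorem 2

Apply (3.2) to the classes $\mathcal U_{2^{-j}z}$, indexed by the pairs $j\ge1$, $z\in\mathbb Z^m$ with $2^{-j}z\in\Upsilon$. Use the weights
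$$\pi_{j,z}=c_m2^{-j}\prod_{l=1}^m(1+z_l^2)^{-1},$$
where $c_m>0$ makes their sum at most one.

Fix $\xi$ and take $\xi_n=2^{-j_n}z_n$ from Assumption 2. Then $\log(1/\pi_{j_n,z_n})\preceq\log n$ and $M_2(\delta_{n,\xi_n};\mathcal U_{\xi_n})\le n\delta_{n,\xi_n}^2$. Since $\mathcal U_\xi\subset\mathcal U_{\xi_n}$ and $\delta_{n,\xi_n}\preceq\delta_{n,\xi}$, inequality (3.3) gives
$$\sup_{u\in\mathcal U_\xi}E\|\widehat u_n-u\|^2\preceq\delta_{n,\xi}^2+\frac{\log n}{n}+\frac{\mathbf 1'\Omega_n\mathbf 1}{n^2}.$$

Iterating the richness inequality and using monotonicity, we find $a,c>0$ such that $M(\delta;\mathcal U_\xi)\ge c\delta^{-a}$ for small $\delta$. By (2.1), $\delta_{n,\xi}^2\ge(c/n)^{2/(2+a)}$ for large $n$, so $\delta_{n,\xi}^2$ absorbs the term $(\log n)/n$. ∎
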